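# The Limits of Consensus for Preference-based Centrality in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based centrality lets random reference points vote for the closer of two objects and summarizes the votes by a Bradley–Terry–Luce score. We ask how close to unanimous these votes can be. In $d$-dimensional Euclidean space, we show that the smallest cross-entropy risk, over all tie-free distributions and all scores, is of exact order $d^{-3/2}\log d$. The largest variance of the centrality falls short of its ceiling $1/12$ by exact order $d^{-3}\log^2 d$. Both orders are attained by placing successive distance scales in orthogonal subspaces of logarithmic dimension. For comparison, the smallest risk is of order $d^{-1/2}$ for elliptical distributions and $2^{-d/2}$ under the maximum norm. The lower bound needs no moment, density or symmetry condition, and it extends to the fitted objective of every sufficiently large tie-free data set.

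## 1 Introduction

A notion of centrality replaces many views of a data set by one ordering. Each observation ranks the others by their distance from it, and a center–outward ordering is a compromise among these rankings. In low dimensions the rankings conflict, because each point favors its own neighborhood. In high dimensions they can be strongly aligned, with the same few points close to almost everything. This raises a question about any such compromise: how much agreement does a space of given dimension permit?

Several lines of work bear on this question. Statistical depth formalizes center–outward orderings (Zuo and Serfling, 2000). Liu et al. (2022) obtain such an ordering on a metric space by averaging distance ranks. Lyu and Zhou (2026a) reach the same ordering through pairwise preferences and calibrate it by a Bradley–Terry–Luce (BTL) projection, a framework they call CORE. Lyu and Zhou (2026b) develop inference for the resulting ranks. The alignment of nearest-neighbor lists in high dimensions is known as hubness (Radovanović et al., 2010). On the geometric side, Chatziafratis and Indyk (2023) and Arvanitakis et al. (2026) bound the dimension needed to reproduce worst-case systems of distance comparisons. Closest to our problem, Tabaghi et al. (2020) relate spherical cap packings to the number of points that can all be nearer to one center than to each other. That number is exponential in the dimension, so packing arguments force only an exponentially small amount of disagreement. We know of no earlier result on the attainable agreement over an entire ranking.

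We study this problem for the objects of Lyu and Zhou (2026a). Let $X,Y,Z$ be independent draws from a distribution $F$ on a separable metric space $(\mathcal X,\delta)$. The preference kernel and the centrality are
$$p_F(x,y)=\mathbb P\{\delta(Z,x)>\delta(Z,y)\},\qquad r_F(y)=\mathbb E\,p_F(X,y).$$
With $\sigma(t)=(1+e^{-t})^{-1}$, CORE chooses a score $\theta$ to minimize
$$\mathcal L_F(\theta)=-\mathbb E\big[p_F(X,Y)\log\sigma\{\theta(Y)-\theta(X)\}+\{1-p_F(X,Y)\}\log\sigma\{\theta(X)-\theta(Y)\}\big].$$
A constant score has risk $\log 2$. A risk near zero means that one ordering predicts the votes of almost all reference points.

Our main result determines how small this risk can be in Euclidean space. Two simpler results place it in context. In the table, each entry is the order of the infimum over tie-free distributions on $\mathbb R^d$, with matching bounds up to absolute constants.

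| Setting | Smallest risk |
|---|---|
| Elliptical $F$, Mahalanobis distance | $d^{-1/2}$ |
| **Arbitrary $F$, Euclidean distance** | $d^{-3/2}\log d$ |
| Arbitrary $F$, maximum norm | $2^{-d/2}$ |

Thus the exponential packing bound gives the right answer for the maximum norm. Euclidean geometry imposes a much stronger, polynomial obstruction.

Section 2 introduces a measure of discordance and the extremal construction. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows the references.

## 2 Method

### 2.1 From reference rankings to a measure of discordance

Every distribution in this paper is subject to the following condition.

**Assumption 1 (No ties).** $\mathbb P\{\delta(Z,X)=\delta(Z,Y)\}=0$.

The rank that a reference point $z$ gives to $y$ is
$$R_z(y)=F\{x:\delta(z,x)\le\delta(z,y)\},$$
the metric distribution function used by Liu et al. (2022). For $F$-almost every $z$, the variable $R_z(Y)$ is uniform on $[0,1]$. Since $\mathbb E R_Z(y)=1-r_F(y)$, the *discordance*
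$$\Delta(F):=\mathbb E\operatorname{Var}\{R_Z(Y)\mid Y\}=\frac1{12}-\operatorname{Var}\{r_F(Y)\}$$
measures both the disagreement among references and the loss of spread in the centrality. The quantity $1-12\Delta(F)$ is the population version of the coefficient of concordance of Kendall and Babington Smith (1939).

Write $\mathcal L^\star(F)=\inf_\theta\mathcal L_F(\theta)$, where $\theta$ ranges over all measurable real functions, and set
$$\Delta_{\mathcal X}=\inf_F\Delta(F),\qquad \mathcal L_{\mathcal X}=\inf_F\mathcal L^\star(F).$$

**Remark 1 (Choice of score class).** Our lower bounds apply to every measurable score, and our upper bounds use bounded centered scores. The results therefore also hold for the bounded centered class of Lyu and Zhou (2026a). No minimizer is assumed to exist.

### 2.2 Construction of nearly unanimous distributions

Choose $B$ mutually orthogonal subspaces of $\mathbb R^d$, called blocks, each of dimension $b\ge2$. Draw $U$ uniformly from $(0,1)$, and then draw $\omega$ uniformly from the unit sphere of block $\lceil BU\rceil$. Let $F_{B,b}$ be the law of
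$$Y=2^{BU}\omega.$$

A reference point orders all objects outside its own block by their norms. Its own block has mass $1/B$, and there it typically misplaces ranks by about $1/(B\sqrt b)$. This contributes about $1/(B^3b)$ to the discordance and favors many small blocks.

However, a reference may prefer a nearby member of its block even to the most central objects. Such events have probability exponentially small in $b$. Balancing the two effects leads to $b$ of order $\log d$.

## 3 Theoretical Properties

We first reduce the risk problem to the discordance problem and then solve both in Euclidean space. The symbols $\lesssim$ and $\asymp$ hide positive absolute constants.

### 3.1 The link between risk and discordance

**Theorem 1 (Square-root link).** *Every $F$ satisfies $\mathcal L^\star(F)\le4\sqrt{\Delta(F)}$. On every space that carries a tie-free distribution,*
$$\frac1{23}\sqrt{\Delta_{\mathcal X}}\le\mathcal L_{\mathcal X}\le4\sqrt{\Delta_{\mathcal X}}.$$

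The lower bound concerns the infima. Its proof starts from a score of risk $\ell$ and discards at most half of the population, leaving a distribution with discordance $O(\ell^2)$.

### 3.2 The sharp order in Euclidean space

**Theorem 2 (Limit of Euclidean consensus).** *For $\mathcal X=\mathbb R^d$ with Euclidean distance and $d\ge2$,*
$$\Delta_{\mathcal X}\asymp\frac{\log^2d}{d^3},\qquad \mathcal L_{\mathcal X}\asymp\frac{\log d}{d^{3/2}}.$$
*For large $d$, both orders are attained by $F_{B,b}$ with $b=\lceil384\log d\rceil$ and $B=\lfloor d/b\rfloor$. They are also attained by distributions with smooth positive densities.*

Equivalently, the least dimension in which a small risk $\ell$ is attainable is of order $\{\ell^{-1}\log(1/\ell)\}^{2/3}$.

The substance of Theorem 2 is the lower bound. We place the origin at a central reference point and cut the population into thin radial windows. Concordance forces each window to be widely spread in direction. It also forces suitable parts of the covariance matrices of different windows to be nearly orthogonal on average, which requires many dimensions. To obtain the correct power of the logarithm, we take these parts to be the covariances that remain after a weak Gaussian observation.

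### 3.3 The roles of symmetry and of the norm

The extremal distributions of Section 2.2 are far from rotationally symmetric. The next result shows that this is necessary.

**Proposition 1 (Elliptical symmetry).** *Over elliptically symmetric distributions on $\mathbb R^d$, $d\ge2$, each equipped with the Mahalanobis distance of its scatter matrix, $\inf_F\mathcal L^\star(F)\asymp d^{-1/2}$.*

The polynomial obstruction is also not a consequence of finite dimension alone.

**Proposition 2 (Maximum norm).** *For $\mathcal X=\mathbb R^d$ with $\delta(x,y)=\|x-y\|_\infty$, one has $\Delta_{\mathcal X}\asymp2^{-d}$ and $\mathcal L_{\mathcal X}\asymp2^{-d/2}$.*

### 3.4 A lower bound for the sample objective

Given $x_1,\dots,x_n$, let $\hat p_{ij}$ be the fraction of the other $n-2$ points that are closer to $x_j$ than to $x_i$. The leave-two-out objective of CORE is
$$\mathcal L_n(\boldsymbol\theta)=-\sum_{i<j}\big[\hat p_{ij}\log\sigma(\theta_j-\theta_i)+(1-\hat p_{ij})\log\sigma(\theta_i-\theta_j)\big].$$

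**Corollary 1 (Every data set).** *There is an absolute constant $c>0$ with the following property. For any $n\ge3$ distinct points of Euclidean $\mathbb R^d$, $d\ge2$, none of which is equidistant from two others,*
$$\inf_{\boldsymbol\theta\in\mathbb R^n}\binom n2^{-1}\mathcal L_n(\boldsymbol\theta)\ge c\,\frac{\log d}{d^{3/2}}-\sqrt{\frac3n}.$$

No sampling model is involved. Since the objective depends only on distance comparisons, a small fitted value on a large data set bounds from below the dimension of every Euclidean representation that preserves those comparisons.

## 4 Conclusion and Discussion

We have determined, up to constants, how well a single score can predict distance-based preferences in Euclidean space. The optimal risk $d^{-3/2}\log d$ is much smaller than elliptical models allow and much larger than packing arguments suggest.

The result concerns orders of growth. The constant in our Euclidean lower bound is far too small for numerical use. We also do not know whether $d^3\Delta_{\mathcal X}/\log^2d$ converges.

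Two further problems are natural. One is to find the corresponding orders for the other $\ell_p$ norms. The other is to decide whether every nearly optimal Euclidean distribution must resemble the orthogonal-block construction.

---

# Supplementary Material

We write $\mathbb E[V;\mathcal E]=\mathbb E[V\mathbb I_{\mathcal E}]$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\preceq$ is the positive semidefinite order.

## S.1 Proof of Theorem 1

Put $\chi=\operatorname{sgn}\{\delta(Z,X)-\delta(Z,Y)\}$ and
$$\Gamma=\log\big(1+e^{-\chi\{\theta(Y)-\theta(X)\}}\big),$$
so that $\mathcal L_F(\theta)=\mathbb E\Gamma$.

Let $(Y,U)$ and $(X,U')$ be i.i.d. pairs, independent of $Z$, with $U$ uniform on $[0,1]$. Let $\mathcal E=\{\chi(U'-U)<0\}$ be the event that $Z$ prefers the object with the larger mark. Then
$$\mathbb E[|U-U'|;\mathcal E]=\mathbb E\{R_Z(Y)-U\}^2\ge\Delta(F).\tag{S1}$$
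The equality is a population form of an identity of Durbin and Stuart (1951). To check it, note that $\mathbb E[\chi\mid Y,U,Z]=1-2R_Z(Y)$. By symmetry, $\mathbb E\chi(U'-U)=4\mathbb E\,UR_Z(Y)-1$. The left side of (S1) is therefore
$$\tfrac12\{\tfrac13-\mathbb E\chi(U'-U)\}=\tfrac23-2\mathbb E\,UR_Z(Y)=\mathbb E\{R_Z(Y)-U\}^2.$$
The inequality in (S1) follows by conditioning on $(Y,U)$.

**Upper bound.** Since $\mathbb E\{R_Z(Y)-R_X(Y)\}^2=2\Delta(F)$, there is a point $o$ for which $U=R_o(Y)$ is uniform and $\mathbb E\{R_Z(Y)-U\}^2\le2\Delta(F)$. For $\theta=\gamma(1/2-R_o)$ with $\gamma>0$,
$$\Gamma=\log(1+e^{-\gamma|U-U'|})+\gamma|U-U'|\,\mathbb I_{\mathcal E}.$$
The density of $|U-U'|$ is at most 2, and $\int_0^\infty\log(1+e^{-x})\,dx=\pi^2/12$. Hence $\mathbb E\Gamma\le\pi^2/(6\gamma)+2\gamma\Delta(F)$. The infimum over $\gamma$ is at most $4\sqrt{\Delta(F)}$.

**Lower bound.** We prove the following stronger statement for every $\ell>0$:
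$$\mathbb E\min(\Gamma,1/\ell)\le\ell\quad\Longrightarrow\quad\Delta_{\mathcal X}\le512\,\ell^2.\tag{S2}$$
We may assume $\ell\le1$. Let $m_j$ be the mass of the cell $\{\lfloor\theta\rfloor=j\}$. When $X$ and $Y$ share a cell, $\Gamma>1/4$, so $\sum_jm_j^2\le4\ell$. The cells with $m_j\le8\ell$ therefore have total mass at least $1/2$. Let $F'$ be $F$ conditioned on their union. It satisfies Assumption 1.

Under $F'$, take $U$ to be the randomized probability integral transform of $-\theta(Y)$. Each cell has $F'$-mass at most $16\ell$, so
$$|U-U'|\le16\ell\{|\theta(X)-\theta(Y)|+2\}.$$
On $\mathcal E$ we have $\Gamma\ge\max\{|\theta(X)-\theta(Y)|,\log2\}$. Consequently,
$$|U-U'|\,\mathbb I_{\mathcal E}\le\min(1,64\ell\Gamma)\le64\ell\min(\Gamma,1/\ell).$$
Since $F'^{\otimes3}\le8F^{\otimes3}$, (S1) gives $\Delta(F')\le512\ell^2$. This proves (S2), and $\sqrt{512}<23$. ∎

## S.2 Proof of the upper bound in Theorem 2

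The law $F_{B,b}$ has no ties, because $|z-Y|$ has a continuous distribution for every $z$ in its support. Let $\Psi$ be
$$(2B)^{-1}\log_2\big(|Z-Y|^2-|Z|^2\big)_+$$
truncated to $[0,1]$, with $\log_20=-\infty$.

If $Y$ and $Z$ are in different blocks, then $\Psi=U$. They share a block with probability $1/B$. In that case, writing $T$ for the cosine of their angle,
$$|Z-Y|^2-|Z|^2=4^{BU}(1-\eta),\qquad|\eta|\le4|T|.$$
Thus $|\Psi-U|\le4|T|/B$ whenever $|T|\le1/8$. Within a block, $\mathbb ET^2=1/b$, and the standard spherical cap bound gives $\mathbb P(|T|>1/8)\le2e^{-b/128}$. Hence
$$\mathbb E(\Psi-U)^2\le\frac{16}{B^3b}+2e^{-b/128}.$$

Given $Z$, both $\Psi$ and $R_Z(Y)$ are nondecreasing functions of $|Z-Y|$, and $R_Z(Y)$ has the same law as $U$. The rearrangement inequality gives $\mathbb E\{\Psi-R_Z(Y)\}^2\le\mathbb E(\Psi-U)^2$. By (S1) and the triangle inequality,
$$\Delta(F_{B,b})\le\frac{64}{B^3b}+8e^{-b/128}.\tag{S3}$$
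For the stated $b$ and $B$, this is $O(d^{-3}\log^2d)$. Bounded $d$ is covered by $\Delta\le1/12$.

Finally, $\mathbb E\,r_F(Y)^2$ is the probability that two strict distance inequalities hold among five independent points. By Assumption 1 and dominated convergence, it changes arbitrarily little when $F$ is convolved with a sufficiently narrow Gaussian. This gives examples with smooth positive densities. Theorem 1 converts all these bounds into bounds on the risk. ∎

## S.3 Proof of the lower bound in Theorem 2

By Theorem 1, it suffices to bound $\Delta=\Delta(F)$ from below.

### S.3.1 A central reference point

The first lemma holds in every separable metric space.

**Lemma 1.** *There is a point $o$ such that, with $u=R_o$, the variable $u(Y)$ is uniform and the defect*
$$D(z,y)=\{R_z(y)-u(y)\}^2+\mathbb I\{u(y)\ge\tfrac12,\ \delta(z,y)\le\delta(z,o)\}$$
*satisfies $\mathbb E D(Z,Y)\lesssim\Delta$.*

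*Proof.* Since $D\le2$, we may assume $\Delta\le2^{-13}$. Put $\bar R=1-r_F$. The variable $R_Z(X)$ is uniform and $\mathbb E\{R_Z(X)-\bar R(X)\}^2=\Delta$, so
$$\mathbb P\{\bar R(X)\le1/8\}\ge1/16-256\Delta\ge1/32.$$
Averaging over this event gives a point $o$ such that $\bar R(o)\le1/8$, $R_o(Y)$ is uniform, and
$$\mathbb E\{R_Z(o)-\bar R(o)\}^2+\mathbb E\{R_Z(Y)-R_o(Y)\}^2\le96\Delta.$$
When the indicator in $D$ equals one, $R_z(y)\le R_z(o)$, and so
$$3/8\le|u(y)-R_z(y)|+|R_z(o)-\bar R(o)|.$$
Markov's inequality completes the proof. ∎

Now work in Euclidean $\mathbb R^d$, translate $o$ to the origin, and put $D_z=\mathbb E D(z,Y)$ and $h=\log d$. Suppose that
$$\Delta\le\varepsilon h^2/d^3,\qquad 0<\varepsilon\le1.\tag{S4}$$
We derive a contradiction for a small absolute constant $\varepsilon$ and all $d\ge d_0$. Smaller dimensions then follow by embedding in $\mathbb R^{d_0}$. Throughout, $d$ is large, $o(1)$ terms are uniform in $F$, and implied constants do not depend on $\varepsilon$.

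For $k\in\mathbb Z$, define the *shell*
$$S_k=\{y:u(y)\ge\tfrac12,\ 2^k\le|y|<2^{k+1}\},\qquad\pi_k=F(S_k).$$
Then $\sum_k\pi_k=1/2$. Since $u$ is a nondecreasing function of $|y|$, each shell agrees up to a null set with a set $\{s_k\le u\le s_k+\pi_k\}$. For $y\in S_k$ write $\tilde y=2^{-k}y$, so that $1\le|\tilde y|<2$.

Call $y$ and $z$ *separated* if $|y-z|>\max(|y|,|z|)$. Lemma 1 gives
$$\mathbb P(Y,Z\text{ both lie in shells and are not separated})\lesssim\Delta.\tag{S5}$$
Separated points $y\in S_k$ and $z\in S_l$ satisfy $2\langle y,z\rangle<\min(|y|,|z|)^2$. Therefore
$$\langle\tilde y,\tilde z\rangle\le2^{1-|k-l|},\qquad\text{and}\qquad|\tilde y-\tilde z|>1\ \text{ if }k=l.\tag{S6}$$

We also need a one-sided Bessel inequality. Suppose finitely many vectors $x_k$, indexed by distinct integers, satisfy $\langle x_k,x_l\rangle\le2^{2-|k-l|}+q_{kl}$ for all $k,l$, where $q_{kl}\ge0$ and $\sum q_{kl}\le1$. Then
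$$\sum_k\langle x,x_k\rangle_+^2\le13|x|^2\qquad\text{for every }x.\tag{S7}$$
Indeed, with $a_k=\langle x,x_k\rangle_+$, we have $|\sum a_kx_k|^2\le13\sum a_k^2$ and $\sum a_k^2=\langle x,\sum a_kx_k\rangle$.

### S.3.2 Light shells

**Lemma 2.** *For some absolute $c_0>0$, the shells with $\pi_k<\pi_*:=c_0h/d$ have total mass at most $1/4$.*

*Proof.* Suppose otherwise. Draw $N=\lceil d^{5/4}\rceil$ points from $F$, and let $n_k$ be the counts in these light shells. With probability $1-o(1)$, the points in shells are pairwise separated, by (S5), and $\sum n_k\ge N/5$. Also $\mathbb E\sum n_k^2\le N+N^2\pi_*\le2N^2\pi_*$. Fix an outcome that has both properties and satisfies $\sum n_k^2\le4N^2\pi_*$.

Put $M=40N\pi_*\ge d^{1/4}$. The light shells with $n_k>M$ hold at most $N/10$ points. By concavity,
$$\sum_k\log(1+n_k)\ge\frac N{10}\cdot\frac{\log(1+M)}M\ge\frac d{1600c_0}.$$

Let $g$ be a standard Gaussian vector. Sudakov's inequality states that a finite set $\mathcal T$ with pairwise distances at least one has $\mathbb E\max_{x\in\mathcal T}\langle g,x\rangle\gtrsim\sqrt{\log|\mathcal T|}$ (Ledoux and Talagrand, 1991, Theorem 3.18). Apply it to the set $\mathcal T_k$ consisting of $0$ and the rescaled sample points of $S_k$. Then apply (S7) to the maximizers, which is allowed by (S6). This yields
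$$\sum_k\log(1+n_k)\lesssim\mathbb E\sum_k\Big(\max_{x\in\mathcal T_k}\langle g,x\rangle\Big)^2\le13d,$$
a contradiction when $c_0$ is small. ∎

### S.3.3 From ranks to inner products

Let $\mathcal K$ be any family of shells whose masses lie in $[\pi_0,\kappa\pi_0]$, where $\pi_0\ge\pi_*$, and let $S$ be their union. In this subsection all shell indices belong to $\mathcal K$.

For $z\in S_l$ and $k\le l$, let $Q_z$ be the quantile function of $|z-Y|^2$, and set
$$\phi_{z,k}(s)=\min\big\{6,\ 2^{-k-l-1}(Q_z(s)-|z|^2)_+\big\},\qquad 0<s<1.$$
Extend it to a nondecreasing function from $\mathbb R$ to $[0,6]$. For almost every $z\in S_l$ and $y\in S_k$, we have $Q_z(R_z(y))=|z-y|^2$. Hence
$$\phi_{z,k}(R_z(y))=2^{k-l-1}|\tilde y|^2-\langle\tilde z,\tilde y\rangle+\zeta,\qquad0\le\zeta\le4\min\{1,D(z,y)\}.\tag{S8}$$
Here we used that $2^{k-l-1}|\tilde y|^2-\langle\tilde z,\tilde y\rangle$ lies in $[-4,6]$ and is negative only when $|z-y|<|z|$. Define
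$$a_{z,k}=2^{k-l}+\phi_{z,k}(s_k+\pi_k/2),\qquad\Lambda_z=\sum_{k\le l}a_{z,k}.$$

**Lemma 3.** *We have $\mathbb E[\Lambda_Z;Z\in S]\lesssim\kappa$. For almost every $z\in S$ with $D_z\le\pi_*^3$, we also have $\sum_ka_{z,k}^2\lesssim1$.*

*Proof.* Write $\mu_k=\mathbb E[\tilde Y\mid Y\in S_k]$ and $D_{z,k}=\mathbb E[D(z,Y);Y\in S_k]$. If $y$ is in the outermost quarter of $S_k$ by mass, then either $R_z(y)\ge s_k+\pi_k/2$ or $|R_z(y)-u(y)|\ge\pi_k/4$. It follows that
$$\frac{\pi_k}4\,\phi_{z,k}(s_k+\pi_k/2)\le\mathbb E[\phi_{z,k}(R_z(Y));Y\in S_k]+\frac{96D_{z,k}}{\pi_k^2}.$$
By (S8),
$$0\le a_{z,k}\le9\cdot2^{k-l}-4\langle\tilde z,\mu_k\rangle+400D_{z,k}/\pi_0^3.\tag{S9}$$
Now $\sum_{k\le l}\langle\mu_k,\mu_l\rangle=\frac12|\sum\mu_k|^2+\frac12\sum|\mu_k|^2\ge0$. Therefore
$$\mathbb E[\Lambda_Z;Z\in S]\le\kappa\pi_0\sum_l\mathbb E[\Lambda_Z\mid Z\in S_l]\lesssim\kappa\pi_0\big(|\mathcal K|+\Delta/\pi_0^4\big)\lesssim\kappa,$$
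because $\pi_0|\mathcal K|\le1$ and $\Delta/\pi_*^3=o(1)$.

By (S5) and (S6), the vectors $\mu_k$ satisfy the hypothesis of (S7) with $\sum q_{kl}\lesssim\Delta/\pi_*^2=o(1)$. Applying (S7) with $x=-\tilde z$ and using (S9) proves the second assertion. ∎

Choose parameters $w$ and $\lambda$ with
$$1/d\le w\le\pi_0/4,\qquad\lambda\ge1/\pi_0.$$
The *windows* of $S_k$ are the sets
$$\{y\in S_k:s_k+(i-1)w\le u(y)<s_k+iw\},\qquad1\le i\le\lfloor\pi_k/(4w)\rfloor.$$
Each has mass $w$, and the windows of $\mathcal K$ have total mass at least $F(S)/8$. For a window $J$, let $k(J)$ be its shell index and $c_J$ the midpoint of its rank interval, and put $\Sigma_J=\operatorname{Cov}(\tilde Y\mid Y\in J)$. Write $J\le I$ when $k(J)\le k(I)$.

By (S5), independent draws from any two windows, possibly equal, fail to be separated with probability
$$O(\Delta/w^2)=O(h^2/d).\tag{S10}$$
In particular, (S6) gives $\operatorname{tr}\Sigma_J\ge1/4$.

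**Lemma 4.** *For almost every $z\in S_l$, there is a set $\mathcal B_z$ of windows with $k(J)\le l$ such that the number $n_{z,k}$ of its windows in $S_k$ satisfies*
$$n_{z,k}\le\frac{6a_{z,k}}{\lambda w},\tag{S11}$$
*and*
$$w\sum_{J\notin\mathcal B_z,\ k(J)\le l}\tilde z^\top\Sigma_J\tilde z\lesssim\lambda^2D_z+\lambda w^2\Lambda_z.\tag{S12}$$
*Consequently, if $0\preceq L_J\preceq2\Sigma_J$ and every $L_J$ has eigenvalues at most $\tau$, then*
$$\Big\|w\sum_JL_J\Big\|^2\lesssim\lambda^2\Delta+\kappa\big(\lambda w^2+\tau/\lambda\big).\tag{S13}$$

*Proof.* Fix $k\le l$ and put $\psi=\min\{\phi_{z,k},\phi_{z,k}(s_k+\pi_k/2)\}$. For a window $J$ of $S_k$, let $b_J=\psi(c_J+w)-\psi(c_J-w)$, and let $b_J'$ be the oscillation of $2^{k-l-1}|\tilde y|^2$ on $J$. By monotonicity, $\sum_Jb_J\le2\sup\psi$ and $\sum_Jb_J'\le\frac32 2^{k-l}$. Thus $\sum_J(b_J+b_J')\le2a_{z,k}$.

Put $J$ in $\mathcal B_z$ if $b_J'>\lambda w$, or if
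$$\psi(c_J+r)-\psi(c_J-r)>\lambda r\quad\text{for some }r\ge w.$$
The windows of the first kind have total mass at most $\frac32 2^{k-l}/\lambda$. For the second kind we use the covering argument of the Hardy–Littlewood maximal inequality. Choose one such interval $[c_J-r,c_J+r]$ for each window, and extract a disjoint subfamily whose triples cover them all. The radii in this subfamily sum to at most $\sup\psi/\lambda$, so these windows have total mass at most $6\sup\psi/\lambda$. This proves (S11).

Now let $J\notin\mathcal B_z$, let $y\in J$, and put $s=|R_z(y)-u(y)|$. Since $|R_z(y)-c_J|\le\max(w,2s)$,
$$|\psi(R_z(y))-\psi(c_J)|\le b_J+2\lambda s.$$
The values of $\phi_{z,k}$ and $\psi$ at $R_z(y)$ differ only if $s\ge\pi_k/4$, and then by at most $6\le24\lambda s$. By (S8), on $J$ the function $\langle\tilde z,\tilde y\rangle$ differs from a constant by at most
$$b_J+b_J'+26\lambda s+4\min\{1,D(z,y)\}.$$
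As $\lambda\ge1$ and $b_J+b_J'\le2\lambda w$, its variance satisfies
$$\tilde z^\top\Sigma_J\tilde z\lesssim\lambda w(b_J+b_J')+\lambda^2\,\mathbb E[D(z,Y)\mid Y\in J].$$
Summing over $J$ and $k$ proves (S12).

Finally,
$$\Big\|w\sum_JL_J\Big\|^2\le2w^2\sum_{J\le I}\operatorname{tr}(L_IL_J)\le4w^2\sum_{J\le I}\mathbb E[\tilde Z^\top L_J\tilde Z\mid Z\in I].$$
For $J\notin\mathcal B_Z$, use (S12). For $J\in\mathcal B_Z$, use $\tilde Z^\top L_J\tilde Z\le4\tau$ and (S11). Lemmas 1 and 3 then give (S13). ∎

We will compare (S13) with the trace inequality behind the bound of Welch (1974): every symmetric $d\times d$ matrix $M$ satisfies
$$\|M\|^2\ge(\operatorname{tr}M)^2/d.\tag{S14}$$

### S.3.4 Heavy shells

**Lemma 5.** *The shells with $\pi_k>h^{40}/d$ have total mass at most $1/8$.*

*Proof.* Otherwise, grouping these shells dyadically by mass gives a family $\mathcal K$ with $\kappa=2$, $\pi_0\ge h^{40}/d$ and $F(S)\gtrsim1/h$. Take
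$$w=h^{10}/d,\qquad\lambda=d/h^{23},\qquad\tau=h^{-26}.$$

Number the windows of one shell from the inside out. Draw $Y_i,Y_i'$ from window $i$, all independently, and put $M_i=|\tilde Y_i-\tilde Y_i'|^2\in[0,16]$. Values of $u$ in windows $i$ and $i+2$ differ by at least $w$. Hence
$$M_i\le|\tilde Y_i-\tilde Y_{i+2}|^2\le M_{i+2}$$
unless $|R_z(y)-u(y)|\ge w/2$ for one of the four pairs
$$(z,y)=(Y_i,Y_i'),\ (Y_i,Y_{i+2}),\ (Y_{i+2},Y_i),\ (Y_{i+2},Y_{i+2}').$$
By Markov's inequality, the probabilities $f_i=\mathbb P(M_i>M_{i+2})$ sum to $O(\Delta/w^4)$ over all shells of $\mathcal K$.

By independence,
$$\operatorname{Var}M_i\le16\,\mathbb E|M_{i+2}-M_i|\le16(\mathbb EM_{i+2}-\mathbb EM_i)+512f_i.$$
Expanding $M_i$ about the window mean gives three uncorrelated terms, and the cross term has variance $4\|\Sigma_i\|^2$. Thus $\operatorname{Var}M_i\ge4\|\Sigma_i\|^2$. Telescope within each shell, bounding its last two windows trivially, to obtain
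$$w\sum_J\|\Sigma_J\|^2\lesssim w|\mathcal K|+\Delta/w^3\lesssim h^{-28}.$$

Let $L_J$ be the spectral part of $\Sigma_J$ with eigenvalues at most $\tau$. Then $\operatorname{tr}L_J\ge1/4-\|\Sigma_J\|^2/\tau$, so
$$\operatorname{tr}\Big(w\sum_JL_J\Big)\ge F(S)/32-O(h^{-2})\gtrsim1/h.$$
By (S14), $\|w\sum L_J\|^2\gtrsim1/(dh^2)$. But (S13) bounds this quantity by $O(1/(dh^3))$, a contradiction. ∎

### S.3.5 Covariance after a Gaussian observation

By Lemmas 2 and 5, the shells with masses in $[\pi_*,h^{40}/d]$ have total mass at least $1/8$. They split into at most 400 families with mass ratio $\kappa=h^{1/10}$. Fix one family with $F(S)\ge1/3200$.

For a constant $A\ge1/c_0$ to be chosen, take
$$\lambda=Ad/h,\qquad w=h^{-3/5}/\lambda,\qquad\tau=h^{-2},\qquad t=h/160.$$
These values of $w$ and $\lambda$ are admissible for large $d$. Implied constants below do not depend on $A$. By (S4),
$$\lambda^2\Delta+\kappa(\lambda w^2+\tau/\lambda)\le\{A^2\varepsilon+o(1)\}/d.\tag{S15}$$

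Call $z\in S$ *regular* if $\Lambda_z\le h^{1/5}$, $D_z\le\pi_*^3$, and $z$ is outside the null sets in Lemmas 3 and 4. By Lemmas 1 and 3, the other points of $S$ have mass $o(1)$. Keep only the windows in which at least half of the mass is regular, and restrict each $\mathcal B_z$ to them. The number of kept windows is of order $1/w$. For regular $z$, Lemma 3 and (S11) give
$$|\mathcal B_z|\le6h^{4/5},\qquad\sum_kn_{z,k}^2\lesssim(\lambda w)^{-2}.\tag{S16}$$

For a kept window $I$, let $\nu_I$ be $F$ conditioned on its regular points. Draw $Y_I\sim\nu_I$ independently, and put $V_I=\tilde Y_I$. Define
$$\alpha_{IJ}=\mathbb P(J\in\mathcal B_{Y_I}),\qquad\beta_I=\{J\in\mathcal B_{Y_I}:\alpha_{IJ}\ge h^{-5}\}.$$
Since $\sum_J\alpha_{IJ}\le6h^{4/5}$, at most $h^6$ windows can occur in $\beta_I$. The label $\beta_I$ therefore takes at most
$$(1+h^6)^{6h^{4/5}}\le d^{1/40}$$
values.

Let $g$ be a single standard Gaussian vector, independent of all the $Y_I$ and shared by all windows. Put
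$$O_I=\sqrt t\,V_I+g,\qquad\hat V_I=\mathbb E[V_I\mid O_I,\beta_I],\qquad\xi_I=V_I-\hat V_I,\qquad C_I=\mathbb E\,\xi_I\xi_I^\top.$$
Then $C_I\preceq\operatorname{Cov}(V_I)\preceq2\Sigma_I$. Reducing a covariance by a weak Gaussian observation is an idea from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). We prove the properties needed here directly.

**Lemma 6.** *For every kept window $I$ and every possible value $\beta$ of $\beta_I$:*

*(a) $\operatorname{tr}C_I\ge1/4$;*

*(b) $\big\|\mathbb E[\xi_I\xi_I^\top\mid\beta_I=\beta]\big\|\le2/\sqrt t$;*

*(c) $\big\|\sum_{J\in\beta}C_J\big\|\lesssim1/(\lambda w\sqrt t)$.*

*Proof.* Let $\nu_I^*$ be the posterior law of $Y_I$ given $(O_I,\beta_I)$. Let $m$ be the density of $(O_I,\beta_I)$ with respect to the product of standard Gaussian measure and counting measure. Put
$$K(y,x)=\exp\big(\sqrt t\langle\tilde y,x\rangle-t|\tilde y|^2/2\big).$$
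The density $d\nu_I^*/d\nu_I$ equals $K(y,O_I)/m(O_I,\beta_I)$ on points with the observed label, and zero elsewhere.

We have $\mathbb EK(Y_I,O_I)=\mathbb Ee^{t|V_I|^2}\le d^{1/40}$. Markov's inequality and the bound on the number of labels give, respectively,
$$\mathbb P\{K(Y_I,O_I)>d^{1/20}\}\le d^{-1/40},\qquad\mathbb P\{m(O_I,\beta_I)<d^{-1/20}\}\le d^{-1/40}.$$
So the part of $\nu_I^*$ on which its density exceeds $d^{1/10}$ has expected mass at most $2d^{-1/40}$. Together with (S10), this shows that for all kept $I,J$, including $I=J$,
$$\mathbb E(\nu_I^*\otimes\nu_J^*)(\text{not separated})\le d^{1/5}O(h^2/d)+4d^{-1/40}\le5d^{-1/40}.\tag{S17}$$
No independence between the two posteriors is used here. Since
$$\operatorname{tr}C_I=\tfrac12\,\mathbb E\iint|\tilde y-\tilde y'|^2\,d\nu_I^*(y)\,d\nu_I^*(y'),$$
part (a) follows from (S6) and (S17).

Conditionally on $\beta_I$, the residual $\xi_I$ is orthogonal to both $O_I$ and $\hat V_I$, while $g$ is standard Gaussian and independent of $V_I$. Expanding $\mathbb E[\xi_IO_I^\top\mid\beta_I]=0$ gives
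$$\sqrt t\,\mathbb E[\xi_I\xi_I^\top\mid\beta_I]=\mathbb E[\hat V_Ig^\top\mid\beta_I].\tag{S18}$$
The coordinates of $g$ are orthonormal in $L^2$, so $\|\mathbb E\,Vg^\top\|^2\le\mathbb E|V|^2$ for any random vector $V$. Applying this conditionally, with $|\hat V_I|\le2$, proves (b).

For (c), average (S18) and sum over the fixed set $\beta$. Because $g$ is shared,
$$t\Big\|\sum_{J\in\beta}C_J\Big\|^2\le\mathbb E\Big|\sum_{J\in\beta}\hat V_J\Big|^2.$$
By (S6) and (S17), $\mathbb E\langle\hat V_J,\hat V_{J'}\rangle\le2^{1-|k(J)-k(J')|}+20d^{-1/40}$. Choose a regular $z$ with $\beta\subseteq\mathcal B_z$. By (S16), the right side of the last display is at most
$$6\sum_kn_{z,k}^2+20d^{-1/40}|\beta|^2\lesssim(\lambda w)^{-2}.\qquad∎$$

### S.3.6 Completion of the proof

Let $\Pi_I$ be the projection onto the eigenspaces of $C_I$ with eigenvalues above $\tau$. Write $H_I=\Pi_IC_I$ and $L_I=C_I-H_I$. By (S13) and (S15), with $L_I=0$ on discarded windows,
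$$\Big\|w\sum_IL_I\Big\|^2\lesssim\{A^2\varepsilon+o(1)\}/d.\tag{S19}$$

It remains to bound $T_{IJ}=\operatorname{tr}(H_IH_J)$ for $J\le I$. Put
$$G_{IJ}=\mathbb E[V_I^\top\Sigma_JV_I;\ J\notin\mathcal B_{Y_I}].$$
Since $\nu_I\le(2/w)F$ on $I$, (S12), Lemma 3 and (S15) give
$$w^2\sum_{J\le I}G_{IJ}\lesssim\{A^2\varepsilon+o(1)\}/d.\tag{S20}$$

*Pairs with $\alpha_{IJ}<h^{-5}$.* Let $\eta=\Pi_I\xi_I$. Then $\mathbb E\,\eta\eta^\top=\mathbb E\,\eta V_I^\top=H_I$, and so
$$T_{IJ}=\mathbb E\,\eta^\top H_J\eta=\mathbb E\,V_I^\top H_J\eta.$$
Since $|\eta|\le4$, we have $\eta\eta^\top\preceq16\Pi_I\preceq16H_I/\tau$. Hence $\eta^\top H_J\eta\le16T_{IJ}/\tau$ pointwise. Also $V_I^\top H_JV_I\le16$.

Split $\mathbb E\,V_I^\top H_J\eta$ according to whether $J\in\mathcal B_{Y_I}$, and apply the Cauchy–Schwarz inequality to each part:
$$T_{IJ}\le\sqrt{2G_{IJ}T_{IJ}}+16\alpha_{IJ}\sqrt{T_{IJ}/\tau}.$$
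Thus $T_{IJ}\le4G_{IJ}+512\alpha_{IJ}^2/\tau$. There are at most $1/w$ windows, so over these pairs
$$w^2\sum\alpha_{IJ}^2/\tau\le w\cdot h^{-5}\cdot6h^{4/5}\cdot h^2=o(1/d).$$

*Pairs with $\alpha_{IJ}\ge h^{-5}$.* Now the event $\{J\in\mathcal B_{Y_I}\}$ equals $\{J\in\beta_I\}$, which is observed. On its complement, bound the posterior covariance by the posterior second moment. This gives
$$T_{IJ}\le\mathbb E\,\xi_I^\top C_J\xi_I\le2G_{IJ}+\mathbb E[\xi_I^\top C_J\xi_I;\ J\in\beta_I].$$
For fixed $I$, the last terms sum over $J$ to
$$\mathbb E\operatorname{tr}\Big(\mathbb E[\xi_I\xi_I^\top\mid\beta_I]\sum_{J\in\beta_I}C_J\Big)\lesssim\frac1{t\lambda w},$$
by parts (b) and (c) of Lemma 6. After summing over $I$ and multiplying by $w^2$, their contribution is $O(1/(t\lambda))=O(1/(Ad))$.

Combining the two cases with (S20),
$$\Big\|w\sum_IH_I\Big\|^2\le2w^2\sum_{J\le I}T_{IJ}\lesssim\{A^2\varepsilon+A^{-1}+o(1)\}/d.\tag{S21}$$
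On the other hand, Lemma 6(a) gives $\operatorname{tr}(w\sum_IC_I)\gtrsim1$. Therefore (S14), (S19) and (S21) imply
$$1\lesssim A^2\varepsilon+A^{-1}+o(1).$$
Choosing first $A$ large, then $\varepsilon$ small, and then $d_0$ large makes this false. Thus (S4) is impossible for $d\ge d_0$, and Theorem 2 follows. ∎

## S.4 Proofs of the remaining results

**Proof of Proposition 1.** After an affine change of coordinates, $F$ is spherically symmetric and the distance is Euclidean. The upper bound follows from (S3) with $B=1$ and $b=d$, together with Theorem 1.

For the lower bound, let $m$ be a median of $|Z|$. It is positive because $F$ has no atoms. Partition $[0,m]$ into $\lceil2\sqrt d\rceil$ intervals of length at most $m/(2\sqrt d)$. With probability at least $1/(8\lceil2\sqrt d\rceil)$, the norms $|X|$ and $|Y|$ lie in the same interval and $\langle X,Y\rangle\le0$. The bisector of $X$ and $Y$ is then at distance
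$$\frac{\big||X|^2-|Y|^2\big|}{2|X-Y|}\le\frac m{2\sqrt d}$$
from the origin.

Each open side of this bisector has mass at least $\frac12\mathbb P\{\omega_1>1/(2\sqrt d)\}$, where $\omega$ is uniform on the unit sphere. This is bounded below by the Paley–Zygmund inequality, since $\mathbb E\omega_1^2=1/d$ and $\mathbb E\omega_1^4\le3/d^2$. So $p_F(X,Y)$ is bounded away from 0 and 1 with probability $\gtrsim d^{-1/2}$. Cross-entropy is at least entropy, which gives $\mathcal L^\star(F)\gtrsim d^{-1/2}$. ∎

**Proof of Proposition 2.** Translate the point $o$ of Lemma 1 to the origin, and partition $\{u\ge1/2\}$ into $2^d$ orthants. Two points in the same orthant satisfy $\|y-z\|_\infty\le\max(\|y\|_\infty,\|z\|_\infty)$, so $D(z,y)+D(y,z)\ge1$. By the Cauchy–Schwarz inequality, $Y$ and $Z$ fall in the same part with probability at least $2^{-d}/4$. Hence $\Delta(F)\gtrsim2^{-d}$.

Conversely, let $Y=(1+U)v$, where $U$ is uniform on $[0,1]$ and $v$ is an independent uniform element of $\{-1,1\}^d$. This law has no ties. Two points with the same sign vector are within distance 1. Two points with different sign vectors and marks $U,U'$ are at distance $2+U+U'$. Thus, with probability $1-2^{-d}$,
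$$R_Z(Y)=2^{-d}+(1-2^{-d})U.$$
By (S1), $\Delta(F)\le2^{-d}+4^{-d}$. Theorem 1 gives the order of the risk. ∎

**Proof of Corollary 1.** Fix $\boldsymbol\theta$. The normalized objective $\bar{\mathcal L}=\binom n2^{-1}\mathcal L_n(\boldsymbol\theta)$ is the average of $\Gamma$ over ordered triples of distinct data points.

Let $F$ be the equal mixture of uniform laws on disjoint balls around the $x_i$, chosen small enough to preserve every comparison among three distinct balls. Set $\theta=\theta_i$ on the $i$th ball. Three independent draws repeat a ball with probability at most $3/n$. For $\ell=\bar{\mathcal L}+\sqrt{3/n}$, it follows that
$$\mathbb E\min(\Gamma,1/\ell)\le\bar{\mathcal L}+\frac3{n\ell}\le\ell.$$
Now (S2) and Theorem 2 give $\ell\gtrsim d^{-3/2}\log d$. ∎
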